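# A SHORT PROOF OF NONDEGENERACY AND WEAK GLOBAL CONVERGENCE OF THE LLOYD ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lloyd algorithm repeatedly moves $n$ distinct points to the centroids of their Voronoi regions. Let the domain be a bounded convex subset of $\mathbb{R}^d$, and let the density be integrable and positive almost everywhere. Emelianenko, Ju and Rand proved that the points then never merge in the limit, that the iterates approach the set of centroidal Voronoi tessellations, and that the step lengths tend to zero. We give a short, self-contained proof of this theorem under the same hypotheses. Merging is excluded by one chain of inequalities, which comes from expanding a square and from the equivalence of norms on the space of affine functions. It requires no bound on the distance from a centroid to the boundary of its region, and no analysis of how the regions behave at a degenerate limit. The argument also bounds the sum of the squared step lengths independently of the initial points.

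**Key words.** Lloyd algorithm, centroidal Voronoi tessellations, quantization, nondegeneracy, global convergence

**AMS subject classifications.** 65D99, 65K10, 94A29

## 1. Introduction

Let $\Omega\subset\mathbb{R}^d$ be a bounded domain carrying an integrable density $\rho\ge0$. A tuple $\mathbf Z=(z_1,\dots,z_n)$ of distinct points, called *generators*, determines the *Voronoi regions*

$$V_i(\mathbf Z)=\{y\in\Omega : |y-z_i|<|y-z_j|\ \text{ for all } j\ne i\},\qquad i=1,\dots,n.$$

These sets are disjoint. Any point of $\Omega$ that they miss lies on one of the finitely many hyperplanes bisecting a pair of generators. The *centroid* of a set $V$ of positive mass is $\int_V y\rho\,dy\big/\int_V\rho\,dy$.

**Definition 1.1** ([3]). The tuple $\mathbf Z$ generates a *centroidal Voronoi tessellation* (CVT) if each $z_i$ is the centroid of $V_i(\mathbf Z)$.

CVTs arise in quantization, clustering and mesh generation [3]. They are usually computed by the following method [6].

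**Algorithm 1.1 (Lloyd algorithm).** Start from $n$ distinct generators $\mathbf Z^0$. For $k=0,1,2,\dots$:

1. Form the regions $V_1(\mathbf Z^k),\dots,V_n(\mathbf Z^k)$.
2. Let $\mathbf Z^{k+1}$ be the tuple of their centroids.

In practice one stops once $\|\mathbf Z^{k+1}-\mathbf Z^k\|$ falls below a tolerance.

Convergence in one dimension was studied in [5, 11, 2], among other works. In higher dimensions, Sabin and Gray [10] proved a convergence theorem that allows *degenerate* limits, in which some generators coincide. Du, Emelianenko and Ju [2] showed that all limit points are CVTs provided the iterates stay in a compact set on which the iteration is continuous. The main difficulty is therefore to exclude degeneracy.

Emelianenko, Ju and Rand [4] did so for bounded convex $\Omega$ and integrable, almost everywhere positive $\rho$. Their proof uses two geometric estimates. One bounds from below the distance between the centroid and the boundary of a convex set of given mass. The other controls the change in the Voronoi regions near a degenerate configuration.

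The closest later work is by Pagès and Yu [8, Theorem 2.1]. They treat bounded sequences of iterates for square-integrable distributions that have convex support and give no mass to hyperplanes. Their analysis also builds on the centroid of a convex set being an interior point [8, Lemma 2.2], together with passage to the limit in the regions along subsequences. A centroid-to-boundary estimate appears again in the equal-mass variant of the algorithm [7, Appendix A]. Portales, Cazelles and Pauwels [9] prove convergence to a single CVT for globally subanalytic densities with compact convex support, taking nondegeneracy from [4].

Following the regions into a degenerate limit is delicate, because the bisector of two nearby generators can have any direction. In this paper we prove the main theorem of [4] without doing so. We consider a cluster of generators of small diameter $\varepsilon$ and ask how much energy it costs to hand all of its regions to a single member. If the gradient of the energy tends to zero, this costs $o(\varepsilon)$ for every member. For at least one of the two members farthest apart, however, it costs at least a fixed multiple of $\varepsilon$. This comparison, display (3.4) below, takes the place of Lemmas 3.1–3.4 of [4].

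The other ingredients are known. The facts in Lemma 3.1 are standard [2, 3, 8, 9], and arguing by contradiction at a cluster of merging generators follows [4]. The cost of reassigning a region to a nearby generator is a familiar tool for separating the generators of global *minimizers*; see, for example, [1, proof of Corollary 3.2]. To our knowledge, the new step is to combine this cost with a norm on affine functions, so that a small gradient suffices and minimality is not needed.

Section 2 fixes notation and records one identity. Section 3 proves the standard facts, then nondegeneracy, then the main theorem. Section 4 contains concluding remarks.

## 2. Preliminaries

Write $d\mu=\rho\,dy$ and $M=\mu(\Omega)$. The Euclidean norms of $\mathbb{R}^d$ and $(\mathbb{R}^d)^n$ are $|\cdot|$ and $\|\cdot\|$. The set of nondegenerate configurations is

$$\hat\Omega^n=\{\mathbf Z\in\overline\Omega^{\,n} : z_i\ne z_j\ \text{ for } i\ne j\}.$$

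For any tuple $\mathbf Z$, put

$$f_i(y)=|y-z_i|^2,\qquad f=\min_i f_i,\qquad \mathcal G(\mathbf Z)=\int_\Omega f\,d\mu .$$

The function $\mathcal G$ is the *quantization energy*. Each difference $f_i-f_j$ is an affine function of $y$, with gradient $2(z_j-z_i)$.

For $\mathbf Z\in\hat\Omega^n$, abbreviate $V_i=V_i(\mathbf Z)$ and set

$$m_i=\mu(V_i),\qquad g_i=2\int_{V_i}(z_i-y)\,d\mu .$$

When all the $m_i$ are positive, the *Lloyd map* $\mathbf T=(T_1,\dots,T_n)$ sends $\mathbf Z$ to the tuple of centroids, so that

$$T_i(\mathbf Z)-z_i=-\frac{g_i}{2m_i}. \tag{2.1}$$

Since $f=f_i$ on $V_i$, expanding $|(y-z_i)-(w-z_i)|^2$ gives

$$\int_{V_i}\big(|y-w|^2-f(y)\big)\,d\mu=g_i\cdot(w-z_i)+m_i|w-z_i|^2\qquad\text{for all } w\in\mathbb{R}^d. \tag{2.2}$$

Let $\Gamma\subset\hat\Omega^n$ be the set of fixed points of $\mathbf T$, that is, the set of tuples generating CVTs.

**Definition 2.1** ([4]). The iterates $\mathbf Z^k=\mathbf T^k(\mathbf Z^0)$ are *weakly convergent* if $\nabla\mathcal G(\mathbf Z^k)\to0$ and $\operatorname{dist}(\mathbf Z^k,\Gamma)\to0$.

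## 3. Weak Global Convergence of the Lloyd Iteration

We work under the hypotheses of [4].

**Assumption 3.1.** The set $\Omega\subset\mathbb{R}^d$ is bounded and convex, $\rho\in L^1(\Omega)$ is positive almost everywhere, and $M>0$.

A convex set of positive volume lies in the closure of its interior. Hence

$$\mu\big(\Omega\cap B(p,r)\big)>0\qquad\text{for all } p\in\overline\Omega,\ r>0, \tag{3.1}$$

where $B(p,r)$ is the open ball with center $p$ and radius $r$.

### 3.1. A standard lemma

We prove the following known facts to keep the argument self-contained. For the dominated convergence proof of the gradient formula, see also [1, Appendix A].

**Lemma 3.1.** *Under Assumption 3.1, the following hold on $\hat\Omega^n$.*

*(a) Each $m_i$ is positive, and $\mathbf T$ maps $\hat\Omega^n$ into itself.*

*(b) Each $m_i$ and $g_i$ is continuous, and $\nabla\mathcal G=(g_1,\dots,g_n)$. Thus, by (2.1), $\Gamma$ is the set of critical points of $\mathcal G$ in $\hat\Omega^n$.*

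*(c) $\mathcal G(\mathbf T(\mathbf Z))\le\mathcal G(\mathbf Z)-\|\nabla\mathcal G(\mathbf Z)\|^2/(4M)$.*

*Proof.* (a) The region $V_i$ contains all points of $\Omega$ near $z_i$, so $m_i>0$ by (3.1). The centroids lie in $\overline\Omega$ by convexity. For $i\neq j$, the affine function $f_j-f_i$ is positive on $V_i$ and negative on $V_j$. It is therefore positive at $T_i(\mathbf Z)$ and negative at $T_j(\mathbf Z)$, so these points differ.

(b) If $y\in\Omega$ lies on no bisector of $\mathbf Z$, the index of its nearest generator is the same for all tuples $\mathbf W$ near $\mathbf Z$. So for almost every $y$, we have $\mathbf 1_{V_i(\mathbf W)}(y)\to\mathbf 1_{V_i(\mathbf Z)}(y)$ as $\mathbf W\to\mathbf Z$, and the function $\mathbf W\mapsto\min_i|y-w_i|^2$ is differentiable at $\mathbf Z$ with partial gradients $2(z_i-y)\mathbf 1_{V_i(\mathbf Z)}(y)$. This function is Lipschitz near $\mathbf Z$, uniformly in $y\in\Omega$. Dominated convergence gives both claims.

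(c) Apply (2.2) with $w=T_i(\mathbf Z)$, and then use (2.1) and $m_i\le M$:

$$\mathcal G(\mathbf T(\mathbf Z))-\mathcal G(\mathbf Z)\le\sum_i\int_{V_i}\big(|y-T_i(\mathbf Z)|^2-f\big)\,d\mu=-\sum_i\frac{|g_i|^2}{4m_i}\le-\frac{\|\nabla\mathcal G(\mathbf Z)\|^2}{4M}.\qquad\square$$

### 3.2. Nondegeneracy of limit points

The next theorem is the core of the proof. The sequence in it need not come from the algorithm.

**Theorem 3.2.** *Under Assumption 3.1, let $\mathbf Z^k\in\hat\Omega^n$ satisfy $\mathbf Z^k\to\mathbf Z^*$ and $\nabla\mathcal G(\mathbf Z^k)\to0$. Then $\mathbf Z^*\in\hat\Omega^n$.*

*Proof.* Suppose that for some $p\in\overline\Omega$ the set $I=\{i: z_i^*=p\}$ has at least two elements. Choose $r>0$ with $|z_j^*-p|>4r$ for all $j\notin I$, and put $B=\Omega\cap B(p,r)$.

A nonzero affine function vanishes only on a null set, and $\mu(B)>0$ by (3.1). Hence $\ell\mapsto\int_B|\ell|\,d\mu$ is a norm on the space of affine functions on $\mathbb{R}^d$. This space is finite-dimensional, so the linear map $\ell\mapsto\nabla\ell$ is bounded. That is, there is a constant $C$ such that

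$$|\nabla\ell|\le C\int_B|\ell|\,d\mu\qquad\text{for every affine }\ell. \tag{3.2}$$

Take any $k$ so large that $|z_i^k-z_i^*|<r$ for all $i$, and use the notation of Section 2 for $\mathbf Z=\mathbf Z^k$. Each point of $B$ is closer than $2r$ to the generators with index in $I$, and farther than $2r$ from the others. Therefore

$$B\subset\bigcup_{i\in I}V_i\quad\text{up to a null set.} \tag{3.3}$$

Choose $a,b\in I$ to maximize $\varepsilon=|z_a-z_b|$. Then $\varepsilon>0$, since $\mathbf Z^k\in\hat\Omega^n$. The functions $f_a-f$ and $f_b-f$ are nonnegative, so their sum dominates $|f_a-f_b|$. Now apply (3.2) to $\ell=f_a-f_b$, then (3.3), and then (2.2) with $w=z_a$ and with $w=z_b$:

$$2\varepsilon\le C\int_B|f_a-f_b|\,d\mu\le C\sum_{i\in I}\int_{V_i}\big[(f_a-f)+(f_b-f)\big]\,d\mu\le 2C\sum_{i\in I}\big(|g_i|\,\varepsilon+m_i\,\varepsilon^2\big). \tag{3.4}$$

Dividing by $2\varepsilon$ gives

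$$1\le C\Big(\sum_{i\in I}|g_i|+M\varepsilon\Big).$$

The constant $C$ does not depend on $k$, whereas $g_i\to0$ and $\varepsilon\to0$ as $k\to\infty$. This is a contradiction. $\square$

### 3.3. Main result

Parts (1) and (2) below contain the main theorem of [4] (Theorem 3.8 there) and its Theorem 3.5. Part (3) contains its Theorem 3.6.

**Theorem 3.3 (Weak global convergence).** *Under Assumption 3.1, let $n\ge1$, let $\mathbf Z^0\in\hat\Omega^n$ be arbitrary, and let $\mathbf Z^k=\mathbf T^k(\mathbf Z^0)$.*

*(1) The iterates are weakly convergent. Each of their limit points is a nondegenerate critical point of $\mathcal G$, and so generates a CVT.*

*(2) $\sum_k\|\mathbf Z^{k+1}-\mathbf Z^k\|^2<\infty$. In particular, $\|\mathbf Z^{k+1}-\mathbf Z^k\|\to0$.*

*(3) There are $D,m_*>0$, which may depend on $\mathbf Z^0$, such that $|z_i^k-z_j^k|\ge D$ and $m_i(\mathbf Z^k)\ge m_*$ for all $k$, all $i$ and all $j\ne i$.*

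*Proof.* Summing Lemma 3.1(c) along the iteration and using $\mathcal G\ge0$ gives

$$\sum_{k=0}^\infty\|\nabla\mathcal G(\mathbf Z^k)\|^2\le4M\,\mathcal G(\mathbf Z^0). \tag{3.5}$$

Thus $\nabla\mathcal G(\mathbf Z^k)\to0$. Every limit point lies in $\hat\Omega^n$ by Theorem 3.2, and hence in $\Gamma$ by Lemma 3.1(b). A bounded sequence approaches the set of its limit points, so $\operatorname{dist}(\mathbf Z^k,\Gamma)\to0$. This proves (1).

The iterates and their limit points form a compact subset of $\hat\Omega^n$. The positive continuous functions $|z_i-z_j|$ and $m_i$ have positive minima on it, which proves (3).

Finally, (2.1) gives $\|\mathbf Z^{k+1}-\mathbf Z^k\|\le\|\nabla\mathcal G(\mathbf Z^k)\|/(2m_*)$, so (2) follows from (3.5). $\square$

This completes the proof of the theorem of [4]. The rest of the section records two by-products. The first uses the fact that Theorem 3.2 applies to arbitrary sequences.

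**Corollary 3.4.** *Under Assumption 3.1, there is a constant $C_0$, depending only on $n$, $\Omega$ and $\rho$, such that*

$$\sum_{k=0}^\infty\|\mathbf Z^{k+1}-\mathbf Z^k\|^2\le C_0\qquad\text{for every }\mathbf Z^0\in\hat\Omega^n.$$

*Hence, for each $\tau>0$, the stopping test $\|\mathbf Z^{k+1}-\mathbf Z^k\|\le\tau$ is met at some $k\le C_0/\tau^2$.*

*Proof.* We claim that $\|\mathbf T(\mathbf Y)-\mathbf Y\|\le L\|\nabla\mathcal G(\mathbf Y)\|$ on $\hat\Omega^n$ for some constant $L$. If not, there are $\mathbf Y^k\in\hat\Omega^n$ with

$$\|\mathbf T(\mathbf Y^k)-\mathbf Y^k\|>k\,\|\nabla\mathcal G(\mathbf Y^k)\|.$$

The left side is bounded, so $\nabla\mathcal G(\mathbf Y^k)\to0$. By compactness and Theorem 3.2, a subsequence converges in $\hat\Omega^n$. Along it the masses $m_i$ are bounded away from zero, so the displayed inequality contradicts (2.1) for large $k$. This proves the claim.

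Since $\mathcal G(\mathbf Z^0)\le M\operatorname{diam}(\Omega)^2$, inequality (3.5) gives the result with $C_0=4L^2M^2\operatorname{diam}(\Omega)^2$. $\square$

**Remark 3.1 (General measures).** Parts (2) and (3) of Theorem 3.3 do not need a density. Let $\Omega$ be compact and convex with nonempty interior, and let $\mu$ be any finite Borel measure with support $\Omega$, atoms allowed. At each step, assign tied points to nearest generators in any Borel manner, so that the regions partition $\Omega$. Read $(g_1,\dots,g_n)$ in place of $\nabla\mathcal G$. Then (2.1), (2.2) and (3.1) still hold, and the proof needs three changes.

- In Lemma 3.1(a), $f_j-f_i$ is nonnegative on $V_i$ and positive near $z_i$, so its mean over $V_i$ is still positive. Likewise, its mean over $V_j$ is negative.
- In (3.2), the integral is still a norm, because a nonzero affine function has no zero on some ball contained in $B$.
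- In Theorem 3.3, the bound $D$ is obtained as before, but $m_i$ need not be continuous. Instead, cover $\Omega$ by finitely many balls of radius $D/4$ centered in $\Omega$. Each ball $B(z_i^k,D/2)$ contains one of them, and its intersection with $\Omega$ lies in the $i$th region. The least mass of the covering balls serves as $m_*$.

In this generality we do not claim that limit points are fixed points.

## 4. Conclusions and Open Questions

For a bounded convex domain with an integrable, almost everywhere positive density, weak global convergence of the Lloyd algorithm follows from using the identity (2.2) twice. With $w$ a centroid, it shows that the gradient of the energy tends to zero. With $w$ a nearby generator, and combined with the norm inequality (3.2), it shows that generators cannot merge while the gradient tends to zero. Continuity and compactness do the rest.

We leave three questions untouched.

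- The constant $C_0$ comes from a compactness argument, and its growth with $n$ is not estimated.
- Convexity serves only to give (3.1) and to keep the centroids in $\overline\Omega$. On a nonconvex domain a centroid may leave the support, and the argument does not exclude merging outside it.
- Convergence of the whole sequence to one CVT is known for globally subanalytic densities [9]. The present proof does not decide whether it holds under Assumption 3.1 alone.
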